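# How Closely Can a Non-Parametric Exponential Family Preserve Mass?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-parametric exponential family of Yuan, Kirshner and Givan maximizes entropy while keeping the mass of a neighborhood of each observation close to its empirical mass. We determine how close it may be kept. Let the neighborhoods have radius $h$ in $\mathbb R^d$, so that each holds on the order of $N=nh^d$ of the $n$ observations. Allow each fitted count to be wrong by $\Delta=o(N)$. With cubes, the estimator is consistent in $L^1$ and in entropy if and only if $\Delta/(\log N)^{d-1}\to\infty$. With Euclidean balls, the condition is $\Delta/N^{1/2-1/(2d)}\to\infty$. Both thresholds lie far below the sampling noise $\sqrt N$. The true density need not be smooth, bounded or compactly supported, and the converse applies to every estimator that satisfies the mass constraints.

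## 1 Introduction

A maximum entropy density estimator is asked to reproduce some statistics of the sample. A short list of statistics can be matched exactly (Barron and Sheu, 1991). A long list is usually matched up to a tolerance, which amounts to an $\ell_1$ penalty on the likelihood. The standard guarantees take the tolerance to be at least the sampling error, so that the true density satisfies the constraints (Dudík et al., 2007). They do not describe what happens below that level.

Yuan et al. (2012) introduced a model with one constraint per observation: the estimate must give a neighborhood of that observation approximately its empirical mass. They state a consistency theorem for a smoothed version of these constraints, with no lower bound on the tolerance. We ask how accurately the masses can be preserved before consistency is lost.

The answer depends on the shape of the neighborhoods. A neighborhood holding about $N$ observations has a count that fluctuates by about $\sqrt N$. Even so, a consistent estimator can reproduce the counts of all $n$ cubes with an error only slightly larger than $(\log N)^{d-1}$. For Euclidean balls the corresponding error is $N^{1/2-1/(2d)}$. No consistent estimator can do better.

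In one dimension, Davies and Kovac (2004) fit densities inside a tube around the empirical distribution function. Mildenberger (2011) gives sufficient conditions, and examples of failure, for kernel estimators tuned to lie at a prescribed distance from that function. We know of no earlier necessary and sufficient condition for the model considered here.

Our methods are closest to those of discrepancy theory. The upper bound adapts ideas from partial coloring (Beck, 1981; Spencer, 1985), and the exponent for balls is the classical discrepancy exponent (Matoušek, 1999). Smirnov and Vershynin (2025, 2026) show that moving a few points of a random sample gives it low discrepancy. For the family of all boxes, the worst-case combinatorial discrepancy is now known to have order $(\log N)^{d-1/2}$ when $d\ge2$ (Nikolov, 2017; Wei, 2026; Lei, 2026; Wengiel, 2026). Lei's lower bound, like ours, uses small-ball estimates for incidence matrices. These results concern point sets and a fixed family of test sets. We need a density of nearly optimal entropy, and our test sets are chosen by the sample. Our threshold for cubes is also smaller than the discrepancy of boxes by a factor $\sqrt{\log N}$.

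Our contributions are a consistency theorem that holds down to the threshold and a matching converse. Section 2 recalls the model, and Section 3 states the results. Section 4 applies them to penalty schedules, and Section 5 discusses their limits.

## 2 Non-Parametric Exponential Family

Let $X,X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$. Write $P_n$ for the empirical measure of $X_1,\dots,X_n$, and $\#(S)=nP_n(S)$. Fix statistics $t:\mathbb R^d\to\mathbb R^\ell$ and a base probability density $q$.

Let $B(x)$ be the closed neighborhood of $x$ of radius $h=h_n$, in either the maximum norm (*cubes*) or the Euclidean norm (*balls*). Put $B_i=B(X_i)$ and $N=nh^d$. For a tolerance $\Delta=\Delta_n\ge0$, the model of Yuan et al. (2012, Section 3.2) minimizes $KL(g\|q)$ over probability densities $g$ subject to

$$\int tg=P_nt, \tag{1}$$

$$\Big|\,n\int_{B_i}g-\#(B_i)\Big|\le\Delta,\qquad i=1,\dots,n. \tag{2}$$

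Replacing $q$ by another member of its exponential family changes the objective by a constant on the feasible set. This covers improper base measures as well. For example, Lebesgue measure with first and second moments can be replaced by a Gaussian.

## 3 The Smallest Admissible Tolerance

### 3.1 Motivation

When $\Delta=o(\sqrt N)$, the true density violates (2) with probability tending to one. The usual comparison of the estimator with $f$ is then unavailable, and we need another feasible density.

Suppose that a message of entropy $o(n)$ describes every count to within $\Delta/2$. The conditional density of a randomly chosen observation, given the message, reproduces the counts to within $\Delta$. It is also close to $f$, because the message says little about a typical observation. This suggests that the threshold is the precision at which the counts have such a short description.

### 3.2 Formulation

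The minimum in Section 2 need not be attained. We let $\hat f_n$ be any measurable choice of a feasible density whose objective is finite and within $1/n$ of the infimum.

An estimator $g_n$ is *consistent* if it is defined with probability tending to one and

$$\|g_n-f\|_1\xrightarrow{p}0,\qquad KL(g_n\|q)\xrightarrow{p}KL(f\|q).$$

When $\log(f/q)$ is bounded, this is equivalent to $KL(g_n\|f)\xrightarrow{p}0$. The threshold is given by

$$D(s)=\begin{cases}(\log(e+s))^{d-1}&\text{for cubes},\\ (1+s)^{(d-1)/(2d)}&\text{for balls}.\end{cases}$$

For $d=1$ the two cases coincide, and $D=1$.

### 3.3 Theoretical Properties

Both theorems are proved in Appendix A.

**Theorem 3.1.** *Suppose that*

1. *$q$ is bounded and $KL(f\|q)<\infty$,*
2. *$E|t(X)|<\infty$ and $E\log(1+|X|)<\infty$,*
3. *$h\to0$, $N\to\infty$ and $\Delta/N\to0$,*
4. *$\Delta/D(N)\to\infty$.*

*Then $\hat f_n$ is consistent.*

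The argument of Section 3.1 cannot be used directly, since the neighborhoods themselves reveal the sample. We apply it separately in cells of diameter less than $h$. A neighborhood centered in such a cell contains the whole cell. Every neighborhood that cuts the cell is therefore determined by the observations outside it.

**Theorem 3.2.** *Let $f$ be any density, and let $g_n$ be any density estimators. Suppose that*

1. *$h\to0$ and $N\to\infty$,*
2. *$\liminf\Delta/D(N)<\infty$,*
3. *$g_n$ satisfies (2) with probability tending to one.*

*For balls, $\|g_n-f\|_1$ does not tend to zero in probability. For cubes, $g_n$ is not consistent relative to any bounded $q$ with $KL(f\|q)<\infty$.*

Theorem 3.2 uses neither the objective nor the moment constraints. Its proof shows that densities near $f$ produce too few count vectors to approximate the observed one.

**Corollary 3.3.** *Under Assumptions 1–3 of Theorem 3.1, $\hat f_n$ is consistent if and only if $\Delta/D(N)\to\infty$. For balls, the same condition characterizes $L^1$ consistency alone.*

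## 4 Application to Penalty Schedules

Yuan et al. (2012) also write the constraints with a kernel of integral one and a tolerance $\beta$, which is the weight of the $\ell_1$ penalty. For uniform kernels, $\beta=\Delta/(n\operatorname{vol}B(0))$. Given $h\to0$, $N\to\infty$ and $\beta\to0$, Corollary 3.3 yields the following criteria.

| Neighborhoods | General criterion | $\beta\asymp n^{-1/2}$, $h\asymp n^{-a}$ | Also $a=1/(d+4)$ |
|---|---|---|---|
| Cubes | $\beta N/(\log N)^{d-1}\to\infty$ | $a<1/(2d)$ | $d\le3$ |
| Balls | $\beta N^{(d+1)/(2d)}\to\infty$ | $a<1/(d(d+1))$ | $d=1$ |

The schedule $n^{-1/2}$ is the one they use in experiments, there with a Gaussian kernel. It is always below the noise level $N^{-1/2}$. With the customary bandwidth $n^{-1/(d+4)}$ in the plane, it gives a consistent estimator with squares and an inconsistent one with discs.

Pointwise convergence in probability at almost every point implies $L^1$ consistency, because $E\|g_n-f\|_1=2\int E(f-g_n)_+$. Their pointwise consistency statement, made for uniformly continuous kernels, therefore does not extend to the uniform kernel, even on the line.

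## 5 Discussion and Conclusions

Mass preservation is compatible with consistency far below the sampling noise. Its limit is set by the geometry of the neighborhoods and does not depend on the true density. In particular, exact preservation is never consistent.

For cubes in dimension $d\ge2$, our converse rules out joint convergence in $L^1$ and in entropy. We have not decided whether $L^1$ convergence alone can persist below the threshold. We have also treated only indicator features. A smooth kernel varies near its own center, so the independence used in Theorem 3.1 would need a substitute.

## A Proofs

Constants $c,C>0$ depend only on $d$ and $\ell$ unless subscripts indicate otherwise. We write $H$ for Shannon entropy and $[x]$ for the nearest integer to $x$, so that $|[x]|\le2|x|$.

### A.1 Theorem 3.1

If $Z$ is integer-valued and $E|Z|\le a$, comparison with the law proportional to $(a/(1+a))^{|z|}$ gives

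$$H(Z)\le\psi(a):=\log(1+2a)+a\log(1+1/a). \tag{3}$$

The function $\psi$ is increasing and concave, $\psi(0+)=0$, and $\psi(a)\le1+\log(1+2a)$.

The first lemma is a form of the conditioning inequality of Csiszár (1984).

**Lemma A.1.** *Let $Y_1,\dots,Y_m$ be independent with density $\mu$, and let $W$ be a discrete random variable. Let $\mu_W$ be the average of the conditional densities of the $Y_j$ given $W$. Then*

$$E\mu_W=\mu,\qquad mE\,KL(\mu_W\|\mu)\le H(W).$$

*If $\varphi\in L^1(\mu)$ and $\sum_j\varphi(Y_j)$ is almost surely within $a$ of a function of $W$, then it is almost surely within $2a$ of $m\int\varphi\mu_W$.*

*Proof.* The identity is the tower property. Convexity and independence give

$$mE\,KL(\mu_W\|\mu)\le\sum_jI(Y_j;W)\le I(Y_1,\dots,Y_m;W)\le H(W).$$

Finally, $m\int\varphi\mu_W=E[\sum_j\varphi(Y_j)\mid W]$ is within $a$ of the same function of $W$. ∎

For balls we use Haussler's packing lemma (Haussler, 1995; Matoušek, 1999, Lemma 5.14) in the following form.

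**(P)** *For any probability measure and $0<\delta\le1$, a family of Euclidean balls of equal radius whose pairwise symmetric differences have mass above $\delta$ has at most $C\delta^{-d}$ members.*

The exponent is $d$ because such balls cut out $O(m^d)$ subsets of any $m$ points. For $d=1$, (P) follows directly by ordering the intervals.

For cubes we use the canonical-box decomposition of discrepancy theory. Fix a density $\mu$ and an integer $J\ge0$. Given nonnegative integers $\rho_1,\dots,\rho_d$ with sum $J$, cut space into $2^{\rho_1}$ slabs of equal $\mu$-mass along the first coordinate. Cut each slab into $2^{\rho_2}$ parts of equal mass along the second coordinate, and continue.

The sets present before the last cut are *columns*, and the last cut divides each column into boxes of mass $2^{-J}$. A *stack* is the union of an initial segment of the boxes of a column. Over all $\rho$, there are at most $(J+1)^{d-1}2^J$ stacks.

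**Lemma A.2.** *Up to a $\mu$-null set, each orthant $\{x:x\le w\}$ is a disjoint union of at most $(J+1)^{d-1}$ stacks and a remainder of mass at most $d(J+1)^{d-1}2^{-J}$.*

*If $\mu$ is uniform on $\Omega=[-2,2]^d$, then for every $y\in\Omega$, the corners $w\in\Omega$ whose remainder contains $y$ have volume at most $C(J+1)^{d-1}2^{-J}$.*

*Proof.* Process the coordinates in order. Suppose a box $R$ has been obtained with indices $\rho_1,\dots,\rho_{i-1}$. Expand the relative mass of $R\cap\{x_i\le w_i\}$ in binary, to $J-\sum_{l<i}\rho_l$ digits. This gives at most one sub-box for each value of $\rho_i$, and a residual piece of mass at most $2^{-J}$. At the last coordinate the sub-boxes form a stack. Each stage treats at most $(J+1)^{d-1}$ boxes, which proves the first claim.

In the uniform case, a point $y$ of a residual piece satisfies $|y_l-w_l|\le8\cdot2^{-\rho_l}$ for all $l$, for some $\rho$ with sum $J$. A union bound over $\rho$ proves the second claim. ∎

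**Lemma A.3.** *Let $Y_1,\dots,Y_m$ be independent with any density $\mu$, and let $0<\varepsilon<1$. There are a possibly randomized discrete message $W$ and predictions $c_x(W)$ such that*

$$H(W)\le C\varepsilon m,\qquad \sup_xE\Big|\sum_j\mathbf 1_{B(x)}(Y_j)-c_x(W)\Big|\le C_\varepsilon D(m).$$

*Proof.* For a scale $b$ chosen below, write $Z_S=b^{-1/2}\sum_j(\mathbf 1_S(Y_j)-\mu(S))$.

*Cubes.* A cube is almost everywhere a signed sum of $2^d$ orthants, so it suffices to predict orthant counts. Put $L=1+\log_2m$ and $b=L^{d-1}/\varepsilon$. If $m<b$, predict the mean count, with expected error at most $\sqrt b$. Otherwise choose $J$ with

$$b\le m2^{-J}<2b. \tag{4}$$

Then $J+1\le L$, and there are at most $\varepsilon m$ stacks.

For each stack $S$, round $Z_S$ to an adjacent integer $\tilde Z_S$, without bias and independently given the sample. Let $W$ list these integers. It is determined by their successive increments within each column. Each increment has mean absolute value at most $\sqrt2+2$, so $H(W)\le\psi(4)\varepsilon m$.

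Predict the count of an orthant by its mean plus $\sqrt b\sum\tilde Z_S$, summed over its stacks. The rounding errors and the centered count of the remainder each contribute mean square at most $CbL^{d-1}$. The expected error is therefore at most $CL^{d-1}/\sqrt\varepsilon$.

*Balls.* If $\varepsilon m<1$, predict the mean count. Otherwise choose $J$ with $2^{Jd}\le\varepsilon m<2^{(J+1)d}$, and put $b=m2^{-J}$. For $0\le j\le J$, property (P) gives a $2^{-j}$-net of the balls $B(x)$ with at most $C2^{jd}$ members.

Let $W$ list $[Z_S]$ for all members of these nets. Give each member a nearest parent in the preceding net, using the empty set at level zero. Its increment from its parent has mean absolute value at most $1+2^{(J-j+1)/2}$. By (3),

$$H(W)\le C\sum_{j\le J}2^{jd}(J-j+1)\le C\varepsilon m.$$

Predict the count of $B(x)$ by its mean plus $\sqrt b\,[Z_S]$, where $S$ is a nearest member of the last net. The expected error is at most $2\sqrt b\le C_\varepsilon D(m)$. ∎

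**Lemma A.4.** *Under the assumptions of Theorem 3.1, with probability tending to one there is a density $g^\circ$ satisfying (1) and (2), and*

$$KL(g^\circ\|q)\le KL(f\|q)+o_p(1).$$

*Proof.* Assumption 1 implies that $f\log(1+f)$ and $f|\log(f/q)|$ are integrable. Assumption 4 implies $\Delta\to\infty$.

*Step 1: cells.* Partition $\mathbb R^d$ into cubic cells $Q$ of side $h/(2d)$. Each has diameter at most $h/2$, and each neighborhood meets at most $C_0=C_0(d)$ cells. Write $p_Q=\int_Qf$, $f_Q=f\mathbf 1_Q/p_Q$ and $m_Q=\#(Q)$. Let $Q(x)$ be the cell containing $x$. Let $f_h(x)$ be the average of $f$ over the neighborhood of $x$ of radius $2h$.

We claim that $\zeta=1/(np_{Q(X)})$ satisfies

$$E\log(1+\zeta)\to0,\qquad(\log N)\,E\min(1,\zeta)\to0. \tag{5}$$

Let $w_Q$ be the mass of $Q$ under the probability density proportional to $(1+|x|)^{-d-1}$. For $h\le1$ we have $\zeta\le\alpha\gamma$, where

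$$\alpha=\frac{w_{Q(X)}}{p_{Q(X)}\sqrt N},\qquad\gamma=\frac{C(1+|X|)^{d+1}}{\sqrt N}.$$

Here $E\alpha\le N^{-1/2}$. Assumption 2 gives $E\log(1+\gamma)\to0$ and $P(\gamma>1)=o(1/\log N)$. Now (5) follows from $\log(1+\zeta)\le\alpha+\log(1+\gamma)$ and $\min(1,\zeta)\le\alpha+\mathbf 1\{\gamma>1\}$.

*Step 2: one message per cell.* Fix $\varepsilon\in(0,1)$ and a cell $Q$. Condition on which observations fall in $Q$ and on the values of all the others, and suppose $m_Q>0$. The points in $Q$ are then independent with density $f_Q$. The neighborhoods with index in

$$I_Q=\{i:X_i\notin Q,\ B_i\cap Q\ne\emptyset\}$$

are fixed by the conditioning. With $\tau=\Delta/(2C_0)$, form a message with three parts:

- (a) the message $W$ of Lemma A.3 for the points in $Q$;
- (b) the integers $[(\#(B_i\cap Q)-c_{X_i}(W))/\tau]$ for $i\in I_Q$;
- (c) the coordinates of $[N\bar t_Q]$, where $\bar t_Q$ is the sample mean of $t$ in $Q$.

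Let $g_Q$ be the density that Lemma A.1 associates with this message, and put $g=\sum_Q(m_Q/n)g_Q$. Then $Eg=f$.

For $i\in I_Q$, Lemma A.1 gives

$$\Big|m_Q\int_{B_i}g_Q-\#(B_i\cap Q)\Big|\le\tau.$$

For every other $i$, the set $B_i$ contains $Q$ or misses it, so this difference is zero. Thus $g$ satisfies (2) with tolerance $\Delta/2$. Similarly, part (c) gives $|\int tg-P_nt|\le C/N$.

*Step 3: the cost of the messages.* We have

$$KL(g\|f)=\sum_Q\frac{m_Q}{n}\log\frac{m_Q}{np_Q}+\sum_Q\frac{m_Q}{n}KL(g_Q\|f_Q).$$

By size-biasing the binomial counts and Jensen's inequality, the first sum has mean at most $E\log(1+\zeta)\to0$. By Lemma A.1, the second has mean at most $1/n$ times the expected total entropy of the messages. We bound the contribution of each part.

Part (a) contributes at most $C\varepsilon$.

Part (c) has entropy at most $C(\log N+\int|t|f_Q)$ in an occupied cell, by (3). Since $P(m_Q>0)\le\min(1,np_Q)$, it contributes at most

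$$C\,E\big[\min(1,\zeta)(\log N+|t(X)|)\big].$$

This tends to zero by (5) and dominated convergence.

Each integer in part (b) has entropy at most $\psi(C_\varepsilon D(m_Q)/\Delta)$. If $i\in I_Q$, then $m_Q\le M_i$, the number of other observations within $2h$ of $X_i$. Moreover,

$$D(s)\le CD(N)(1+s/N),\qquad E[M_i\mid X_i]\le CNf_h(X_i).$$

Each $i$ belongs to at most $C_0$ sets $I_Q$. By concavity, part (b) contributes at most

$$C_0\int f\,\psi\big(\delta(1+f_h)\big),\qquad\delta=C_\varepsilon D(N)/\Delta\to0.$$

For every $\eta>0$ we have $\psi(a)\le\eta+C_\eta\log(1+a)$. Also, since $x\log(1+\delta x)$ is convex,

$$\int f\log(1+\delta f_h)\le\int f\log(1+\delta f)+\int f_h\log(1+\delta f_h)\le2\int f\log(1+\delta f)\to0.$$

So part (b) contributes $o(1)$.

Letting $\varepsilon=\varepsilon_n\to0$ slowly enough, we obtain $E\,KL(g\|f)\to0$. Pinsker's inequality then gives $E\|g-f\|_1\to0$.

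*Step 4: exact moments.* Put $T=(1,t)$, and let $V$ be the linear span of the support of the law of $T(X)$. The error $e=P_nT-\int Tg$ lies in $V$ almost surely, and $|e|\le C/N$. Choose $A$ so that $\int_{|t|\le A}TT^\top f$ is positive definite on $V$.

Let $G$ be the part of $\{|t|\le A\}$ lying in cells with $m_Q\le N\sqrt\Delta$. By Markov's inequality, the other cells have expected $f$-mass at most $\int f\min(1,Cf_h/\sqrt\Delta)\to0$. Hence

$$\Gamma:=\int_GTT^\top g\ \xrightarrow{p}\ \int_{|t|\le A}TT^\top f.$$

With probability tending to one we can solve $\Gamma\theta=e$ in $V$, with $\theta=O_p(1/N)$. Set

$$g^\circ=g\,(1+\mathbf 1_G\,\theta\cdot T).$$

The second factor is uniformly $1+O_p(1/N)$. So, with probability tending to one, $g^\circ$ is a probability density satisfying (1). The fitted counts change uniformly by at most $C_0N\sqrt\Delta\cdot O_p(1/N)=o_p(\Delta)$, so (2) also holds.

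Since $\int g|\log(g/f)|\le KL(g\|f)+\|g-f\|_1$, we have $KL(g^\circ\|f)=o_p(1)$. Put $\varphi=\log(f/q)$. The identity $Eg=f$ gives, for every $M$,

$$E\int|g-f||\varphi|\le M\,E\|g-f\|_1+2\int_{|\varphi|>M}f|\varphi|.$$

It follows that $\int g^\circ\varphi\xrightarrow{p}KL(f\|q)$. Finally, $KL(g^\circ\|q)=KL(g^\circ\|f)+\int g^\circ\varphi$. ∎

**Proof of Theorem 3.1.** By Lemma A.4, $\hat f_n$ is defined with probability tending to one, and

$$KL(\hat f_n\|q)\le KL(f\|q)+o_p(1). \tag{6}$$

We use the variational formula

$$KL(g\|q)=\sup_{u\text{ bounded}}\Big\{\int ug-\log\int e^uq\Big\}. \tag{7}$$

We first show that $\int u\hat f_n\xrightarrow{p}\int uf$ for every bounded measurable $u$. Put $u_A=u\mathbf 1\{f\ge1/A\}$ and $K_h=\mathbf 1_{B(0)}/\operatorname{vol}B(0)$, and define

$$v(x)=\frac1n\sum_i\frac{u_A(X_i)}{f(X_i)}K_h(x-X_i).$$

By (2), $|\int v\hat f_n-P_nv|\le C_{u,A}\Delta/N\to0$.

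For fixed $x$, the summands of $v(x)$ are independent and bounded by $C_{u,A}/N$, and their total variance is at most $C_{u,A}/N$. The mean $K_h*u_A$ converges to $u_A$ boundedly and almost everywhere. Bernstein's inequality therefore gives

$$E\int e^{\theta|v-u_A|}q\to1\qquad\text{for every }\theta>0.$$

By (6) and (7), $\int|v-u_A|\hat f_n\le(KL(f\|q)+o_p(1))/\theta$. Since $\theta$ is arbitrary, this integral is $o_p(1)$.

The same mean and variance bounds give $E|v(X_1)-u_A(X_1)|\to0$, because the term $i=1$ is $O(1/N)$. Thus $P_nv\xrightarrow{p}\int u_Af$, and so $\int u_A\hat f_n\xrightarrow{p}\int u_Af$. The case $u=1$ shows that the $\hat f_n$-mass of $\{f<1/A\}$ tends to its $f$-mass. Letting $A\to\infty$ proves the claim.

We finish by strict convexity, as in Borwein and Lewis (1991). Put $\bar g=(\hat f_n+f)/2$. By the claim and (7), both $KL(\hat f_n\|q)$ and $KL(\bar g\|q)$ are at least $KL(f\|q)-o_p(1)$. Together with (6), this proves convergence of the entropy and gives

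$$KL(\hat f_n\|\bar g)+KL(f\|\bar g)=KL(\hat f_n\|q)+KL(f\|q)-2KL(\bar g\|q)\xrightarrow{p}0.$$

Pinsker's inequality yields $\|\hat f_n-f\|_1\xrightarrow{p}0$. ∎

### A.2 Theorem 3.2

Let $K$ be the indicator of the neighborhood of the origin of radius one. Put $\Omega_0=[-1,1]^d$ and $\Omega=[-2,2]^d$. For $z\in\Omega_0$ and $y\in\Omega$, the value $K(z-y)$ agrees almost everywhere with that of the $4$-periodic extension of $K$.

Let $\hat K(k)$, $k\in\mathbb Z^d$, be the coefficients of this extension in the basis $e_k(x)=e^{i\pi k\cdot x/2}$. Call $k$ *odd* if all its coordinates are odd. Write $\lambda(s)=D(s)/s$, and let $\sigma_j$ denote the $j$th largest singular value.

**Lemma A.5.** *The $j$th largest value of $|\hat K(k)|$ lies between $c\lambda(j)$ and $C\lambda(j)$, whether $k$ ranges over $\mathbb Z^d$ or over the odd vectors.*

*Proof.* For cubes, $|\hat K(k)|\le\prod_l\max(1,|k_l|)^{-1}$. For odd $k$ it equals $\pi^{-d}$ times this bound. The number of vectors with $\prod_l\max(1,|k_l|)\le R$ has order $R(\log R)^{d-1}$, and so does the number of odd ones.

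For balls with $d\ge2$, the Bessel asymptotics give

$$\hat K(k)=c_d|k|^{-(d+1)/2}\Big(\cos\big(\tfrac\pi2|k|-\tfrac\pi4(d+1)\big)+O(|k|^{-1})\Big).$$

This proves the upper bound. If $k$ is large and $1/3\le k_1/|k|\le2/3$, adding $2$ to $k_1$ changes the phase by an amount in $[\pi/4,3\pi/4]$. At least one of the two cosines then has modulus at least $\sin(\pi/8)$. Hence, for large $R$, at least $cR^d$ odd vectors satisfy $|\hat K(k)|\ge cR^{-(d+1)/2}$. ∎

**Lemma A.6.** *For $i,j\le m$, let $Z_i$ be uniform on $\Omega_0$ and let $Y_j^+,Y_j^-$ be uniform on $\Omega$, all independent. Put*

$$U_{ij}=K(Z_i-Y_j^+)-K(Z_i-Y_j^-).$$

*There is $\varepsilon_0>0$ such that, for $1\le s\le\varepsilon_0m$,*

$$P\big(\sigma_{6s}(U)\ge cm\lambda(s)\big)\ge1/2.$$

*Proof.* Remove the $s$ largest Fourier terms from $K$. Call the resulting function $K_1$ and the corresponding matrix $U_1$. Then $U-U_1$ has rank at most $s$. With $\lambda=\lambda(s)$, Lemma A.5 gives

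$$\max_k|\hat K_1(k)|\le C\lambda,\qquad\|K_1\|_2^2\le Cs\lambda^2.$$

It also gives a set $\Lambda$ of $10s$ odd vectors on which $|\hat K_1|\ge c\lambda$.

Let $F_Z$ and $F_Y$ have entries $e_k(Z_i)/\sqrt m$ and $e_k(Y_j^+)/\sqrt m$, with columns indexed by $k\in\Lambda$. Put $M=F_Z^*U_1F_Y/m$. The entry $M_{kl}$ is a two-sample U-statistic with kernel

$$\phi=\overline{e_k(Z)}\,\big(K_1(Z-Y^+)-K_1(Z-Y^-)\big)\,e_l(Y^+).$$

We have $E[\phi\mid Z]=\hat K_1(l)e_{l-k}(Z)$. Characters with distinct odd indices are orthogonal on $\Omega_0$. So $EM$ is diagonal, with $\sigma_{10s}(EM)\ge c\lambda$.

The function $y\mapsto E[\overline{e_k(Z)}K_1(Z-y)]$ is, up to reflection, a periodic convolution of $K_1$ with a bounded function. By Parseval's identity its $L^2$ norm is at most $C\lambda$. Thus $E[\phi\mid Z]$ and $E[\phi\mid Y^+,Y^-]$ both have second moment at most $C\lambda^2$. Since $E|\phi|^2\le Cs\lambda^2$, the Hoeffding decomposition gives

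$$\operatorname{Var}M_{kl}\le C\lambda^2/m+Cs\lambda^2/m^2\le C\lambda^2/m.$$

By Markov's inequality, with probability at least $1/2$,

$$\sigma_{s+1}(M-EM)\le\|M-EM\|_{HS}/\sqrt s\le C\lambda\sqrt{s/m}.$$

For small $\varepsilon_0$, Weyl's inequality then gives $\sigma_{9s}(M)\ge c\lambda$.

Both $F_Z$ and $F_Y$ have squared Hilbert–Schmidt norm $10s$, so their singular values of index $s+1$ are at most $\sqrt{10}$. The multiplicative Weyl inequality yields

$$m\,\sigma_{9s}(M)\le10\,\sigma_{7s}(U_1)\le10\,\sigma_{6s}(U).\qquad∎$$

Let $\Phi(x)=x$ for balls, and $\Phi(x)=(1+x)\log(1+x)-x$ for cubes. For a function $\nu$ on $\Omega$, define

$$\mathcal T\nu=\Big(m\int_\Omega K(Z_i-y)\nu(y)\,dy\Big)_{i\le m}.$$

**Lemma A.7.** *Let the $Z_i$ be as in Lemma A.6. Fix $0<\varepsilon<1$, and let $\delta\to0$ as $m\to\infty$. There are a subspace $V\subset\mathbb R^m$ and a finite set $\mathcal C\subset\mathbb R^m$, determined by the $Z_i$, with*

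$$\dim V\le\varepsilon m,\qquad\log|\mathcal C|=o_p(m),$$

*such that $\mathcal T\nu$ is within Euclidean distance $D(m)\sqrt m$ of $V+\mathcal C$ whenever $\int_\Omega\Phi(|\nu|)\le\delta$.*

*Proof.* Write $D=D(m)$.

*Balls.* We use the following convex hull bound (Ball and Pajor, 1990; van der Vaart and Wellner, 1996, Theorem 2.6.9). Suppose a class of functions bounded by one has covering numbers at most $C\eta^{-p}$, for $0<\eta<1$, in $L^2$ of a probability measure. Then its closed convex hull has log covering numbers at most $C'\eta^{-2p/(p+2)}$, where $C'$ depends only on $C$ and $p$.

By (P), this applies with $p=2d$ to the functions $\pm K(\cdot-y)$ and the empirical measure of the $Z_i$. Their closed convex hull contains $\mathcal T\nu/(m\delta)$. Taking $\eta=D/(m\delta)$ and $V=\{0\}$ gives $\log|\mathcal C|\le C\delta^{2d/(d+1)}m$.

*Cubes.* Apply Lemma A.2 to the uniform density on $\Omega$, with $J$ as in (4). It expresses $K(Z_i-\cdot)$ almost everywhere as a linear combination of stack indicators plus a remainder $r_i$, where

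$$|r_i|\le2^d,\qquad\sup_yP(r_i(y)\ne0)\le C_\varepsilon D^2/m.$$

There are at most $\varepsilon m$ stacks, so their contribution to $\mathcal T\nu$ lies in a subspace $V$ of dimension at most $\varepsilon m$. It remains to cover the vectors $(m\int r_i\nu)_{i\le m}$.

Let $G=\sum_i\gamma_ir_i$, with independent standard normal $\gamma_i$. The $r_i$ are independent and $D\ge1$. Hence, for $0<\theta\le1$,

$$E\cosh(\theta G(y)/D)=\prod_iE\,e^{\theta^2r_i(y)^2/(2D^2)}\le e^{C_\varepsilon\theta^2}.$$

Young's inequality gives $xy\le\Phi(x)+e^y-1-y\le\Phi(x)+2(\cosh y-1)$ for $x,y\ge0$. With $\theta=\sqrt\delta$, it follows that

$$E\sup_\nu\int\nu G\le\frac D\theta\,(\delta+C_\varepsilon\theta^2)\le C_\varepsilon D\sqrt\delta.$$

Sudakov's inequality states that a bounded set $S\subset\mathbb R^m$ has an $\eta$-net $\mathcal C$ with $\eta\sqrt{\log|\mathcal C|}\le CE\sup_{x\in S}\langle\gamma,x\rangle$. Apply it conditionally on the $Z_i$, with $\eta=D\sqrt m$. We obtain $E\sqrt{\log|\mathcal C|}\le C_\varepsilon\sqrt{\delta m}$. ∎

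**Proof of Theorem 3.2.** Suppose the conclusion is false, and pass to a subsequence on which $\Delta\le AD(N)$ for a constant $A$.

*Step 1: convergence in $\Phi$.* We claim that

$$\int\Phi(|g_n-f|)\xrightarrow{p}0. \tag{8}$$

For balls this is the supposition. For cubes, put $R(g)=g\log(g/q)-g+q\ge0$. Since $q$ is bounded and $\Phi(x)\le x\log(1+x)$,

$$\Phi(|g_n-f|)\le R(g_n)+R(f)+C_q(g_n+f).$$

Every subsequence has a further subsequence on which both limits in the definition of consistency hold almost surely. Along it, the right side converges locally in measure, and its integral converges to the integral of its limit. Generalized dominated convergence proves (8).

*Step 2: a window where $f$ is nearly uniform.* Choose $a>0$ so that $\{f\ge a\}$ has positive volume. This volume is finite. By (8) and continuity of translation in $L^1$, the integral over $x\in\{f\ge a\}$ of

$$E\min\Big(1,\int_\Omega\Phi(|g_n-f|)(x+hy)\,dy\Big)+\int_\Omega|f(x+hy)-f(x)|\,dy$$

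tends to zero. Choose deterministic points $x_n$ with $f(x_n)\ge a$ at which this expression tends to zero.

From now on use the coordinates $y=(x-x_n)/h$. The laws of an observation conditioned to lie in $\Omega_0$, or in $\Omega$, approach the uniform laws in total variation. For some $\delta\to0$, the function $\nu(y)=(g_n-f)(x_n+hy)$ satisfies $\int_\Omega\Phi(|\nu|)\le\delta$ with probability tending to one.

Let $\mathcal E_n$ be the event that this bound and (2) both hold. Then $P(\mathcal E_n)\to1$.

*Step 3: separating centers from counted points.* Put $m=\lfloor aN/2\rfloor$. With probability tending to one, the first half of the sample has at least $m$ points in $\Omega_0$ and the second half has at least $m$ points in $\Omega$. Call the first $m$ of each $Z_i$ and $Y_j$. Given which observations fall in these windows, the selected points are independent of one another and of the remaining observations.

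Generate each $Y_j$ by drawing two independent copies $Y_j^\pm$ and selecting one with a fair sign $\xi_j$. Couple the $Z_i$ and $Y_j^\pm$ with independent uniform points, independently of $\xi$, so that only $o_p(m)$ pairs disagree. Let $I$ be the set of indices at which $Z_i$ agrees with its uniform partner.

The counts of the neighborhoods centered at $Z_i$, $i\in I$, form a vector $w_0+\frac12U_I\xi$. Here $w_0$ does not depend on $\xi$, and $U_I$ is the matrix of Lemma A.6, built from the actual points and restricted to the rows in $I$.

*Step 4: the counts cannot be matched.* Fix $\varepsilon<\min(1,\varepsilon_0)$ and put $s=\lfloor\varepsilon m\rfloor$. Take $V$ and $\mathcal C$ from Lemma A.7 for the uniform points, and restrict them to the coordinates in $I$. Let $\Pi$ be the orthogonal projection onto $V^\perp$ in $\mathbb R^I$.

The fitted counts of $g_n$ differ from those of $f$ by $(N/m)\mathcal T\nu$. Since $m\asymp N$, on $\mathcal E_n$ we have

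$$\|\Pi U_I\xi-w\|_2\le C_{a,A}D(m)\sqrt m \tag{9}$$

for one of $e^{o_p(m)}$ vectors $w$ that do not depend on $\xi$.

The coupling changes $o_p(m)$ rows and columns, and $\Pi$ removes at most $s$ dimensions. By Lemma A.6, with probability at least $1/2-o(1)$,

$$\sigma_s(\Pi U_I)\ge cmD(s)/s.$$

This event does not depend on $\xi$. On it, let $O$ be the $s\times m$ matrix whose rows are the leading right singular vectors of $\Pi U_I$. Then (9) implies

$$\|O\xi-w'\|_2\le C_{a,A}\,\frac{D(m)}{D(s)}\sqrt{\frac sm}\cdot\sqrt s$$

for a corresponding vector $w'$ that does not depend on $\xi$. The factor $(D(m)/D(s))\sqrt{s/m}$ tends to $\varepsilon^{1/2}$ for cubes and to $\varepsilon^{1/(2d)}$ for balls. The constant $C_{a,A}$ does not depend on $\varepsilon$. We may therefore choose $\varepsilon$ so that the right side is eventually below $\sqrt s/2$.

For a matrix $O$ with $s$ orthonormal rows and any fixed $w'$, Corollary 2.4 of Rudelson and Vershynin (2013) gives

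$$P_\xi\big(\|O\xi-w'\|_2<\sqrt s/2\big)\le2e^{-cs}.$$

A union bound over the $e^{o_p(m)}$ vectors now yields $P(\mathcal E_n)\le1/2+o(1)$. This contradicts Step 2. ∎
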